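# A Short Proof of the Repeat-Greedy Guarantee for Constrained Non-submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Xu, Du, Xu and Yan stated an approximation guarantee for Repeat-Greedy on a $p$-independence system. It concerns non-negative, possibly non-monotone objectives with positive supermodularity ratio and inverse generalized curvature $\check\alpha<1$. We give a short, self-contained proof under the same hypotheses, with the better ratio $1+p/(1-\check\alpha)$. The hypotheses force the objective to be monotone or modular, and in both cases one counting argument shows that the first round of the algorithm suffices. The published bound contains a factor that can be negative, apparently through a misprint. Our result implies the published bound whenever that factor is positive, and it always implies the bound with the factor deleted.

**Keywords:** Approximation algorithms · Greedy algorithm · Non-submodular maximization · Independence system

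## 1 Introduction

The greedy algorithm is a $(p+1)$-approximation for maximizing a non-negative monotone submodular function over a $p$-independence system [6]. For non-monotone submodular functions, Repeat-Greedy achieves $p+O(\sqrt p)$ by building several disjoint greedy solutions and optimizing inside each of them [4]. Yang et al. [14] extended this algorithm to objectives whose distance from submodularity is measured by four parameters. Their main result, Theorem 3 of [14], bounds its ratio in terms of those parameters.

The argument outlined in [14] follows [4]. It combines a greedy bound, a guarantee for approximate local search, a sampling lemma, an inequality for splitting the optimum among the rounds, and a choice of the number of rounds. Several proofs, including that of the main theorem, are deferred to a full version. In this paper, we prove the theorem using a greedy bound and one observation about the parameters.

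### 1.1 Our Contributions

We keep the algorithm and the definitions of [14]. The objective is non-negative, its supermodularity ratio is positive, and its inverse generalized curvature satisfies $\check\alpha<1$. It need not be monotone or vanish on the empty set.

- We show that every such objective is monotone or modular (Lemma 2). This observation removes the need for the local search guarantee, the sampling lemma, the splitting inequality and any comparison between rounds.
- We handle both cases with one form of the classical greedy counting argument (Lemma 1). It gives the ratio $1+p/(1-\check\alpha)$ for any positive number of rounds (Theorem 1).
- We deduce Theorem 3 of [14] by comparing terms (Corollary 1). Its last factor needs a correction when it is negative or undefined, which we explain in Remark 1.

### 1.2 The Organization

Section 2 reviews earlier work, and Sect. 3 fixes the definitions. We treat the greedy step in Sect. 4.1, the local search step in Sect. 4.2, and the full algorithm in Sect. 4.3. Section 5 concludes.

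## 2 Related Works

**Non-monotone Submodular Optimization.** Feige et al. [3] analyzed local search for the unconstrained problem, returning the better of a local optimum and its complement. Gupta et al. [9] introduced repeated greedy for $p$-independence systems and obtained a ratio of about $3p$. Feldman et al. [4, 5] improved the ratio to $p+O(\sqrt p)$. Apart from the outline in [14], theirs is the closest analysis of this algorithm that we know. It relies on the sampling lemma of Buchbinder et al. [2].

**Non-submodular Maximization.** Bogunovic et al. [1] introduced the supermodularity ratio and the inverse generalized curvature for monotone functions. They also noted that a function whose submodularity and supermodularity ratios both equal one is modular. For monotone functions on a matroid, Gatmiry and Gomez-Rodriguez [7, Theorem 9] proved that greedy has ratio $1+1/(1-\check\alpha)$, and remarked that their proof extends to matroid intersections. Gong et al. [8] also studied greedy under such constraints, with the same parameter. Santiago and Yoshida [13] pointed out that a factor below one strengthens a diminishing returns inequality when the gain is negative. Lemma 2 rests on the same phenomenon.

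**Greedy on Independence Systems.** Counting the elements above a weight threshold goes back to Jenkyns [11] and Korte and Hausmann [12]; see also Hausmann, Korte and Jenkyns [10]. Fisher et al. [6] treated monotone submodular objectives. Lemma 1 is a version of this classical argument, and the monotone case of Theorem 1 adapts [6, 7]. Our contribution is the reduction of the theorem of [14] to that argument, including the non-monotone case. No cited result is used in the proofs.

## 3 Preliminaries

Let $\mathcal V$ be a finite set and let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$. Write $f_A(B)=f(A\cup B)-f(A)$, $f_A(u)=f_A(\{u\})$, $A+u=A\cup\{u\}$ and $x^+=\max\{x,0\}$. The function $f$ is *monotone* if every marginal gain $f_A(u)$ is non-negative. It is *modular* if $f(X)=f(\emptyset)+\sum_{u\in X}f_\emptyset(u)$ for all $X$.

**Definition 1 ([1, 14]).** The *inverse generalized curvature* of $f$ is $\check\alpha=1-\beta$, where $\beta$ is the largest scalar such that

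$$
f_A(u)\ge\beta\, f_B(u)\qquad\text{for all }u\in\mathcal V\text{ and }A\subseteq B\subseteq\mathcal V\setminus\{u\}.\tag{1}
$$

**Definition 2 ([1, 14]).** The *supermodularity ratio* of $f$ (called the supmodularity ratio in [14]) is the largest scalar $\check\gamma$ such that

$$
f_A(B)\ge\check\gamma\sum_{u\in B}f_A(u)\qquad\text{for all disjoint }A,B\subseteq\mathcal V.\tag{2}
$$

The bound of [14] also involves the submodularity ratio $\gamma$ and the zero order approximate submodularity coefficient $c$. These are the best constants in $[0,1]$ in the inequalities

$$
\sum_{u\in B}f_A(u)\ge\gamma f_A(B)\quad(A\cap B=\emptyset),\qquad
\sum_i f(A_i)\ge c\,\Bigl[f\Bigl(\bigcup_iA_i\Bigr)+f\Bigl(\bigcap_iA_i\Bigr)\Bigr].
$$

We use nothing about $\gamma$ and $c$ except their range. All four parameters take values in $[0,1]$, and the bound of [14] divides by each of them. Its hypotheses are therefore

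$$
\beta,\ \check\gamma,\ \gamma,\ c\in(0,1].
$$

**Definition 3.** A non-empty family $\mathcal I\subseteq2^{\mathcal V}$ that is closed under taking subsets is an *independence system*. A *base* of $X\subseteq\mathcal V$ is a maximal subset of $X$ belonging to $\mathcal I$. For $p\ge1$, the system is a *$p$-independence system* if $|B_1|\le p|B_2|$ whenever $B_1$ and $B_2$ are bases of the same set.

Throughout, $(\mathcal V,\mathcal I)$ is a $p$-independence system and $OPT$ maximizes $f$ over $\mathcal I$.

## 4 Algorithms

### 4.1 Greedy Algorithm Applied to Arbitrary Set Functions

As in [14], the greedy algorithm continues until it reaches a base, even if the gains become negative. Ties are broken arbitrarily.

> **Algorithm 1.** Greedy$(\mathcal V,f,\mathcal I)$
>
> 1. Set $G\leftarrow\emptyset$.
> 2. While some $u\in\mathcal V\setminus G$ satisfies $G+u\in\mathcal I$, add to $G$ such an element with the largest gain $f_G(u)$.
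> 3. Return $G$.

Let $\emptyset=G_0\subset G_1\subset\dots\subset G_\ell=G$ be the successive sets, and let $\delta_i=f(G_i)-f(G_{i-1})$. The following lemma holds for every set function.

**Lemma 1.** *Let $O\in\mathcal I$, and let $w:O\to\mathbb R$ satisfy $w(o)\le f_{G_i}(o)$ for all $0\le i\le\ell$ and $o\in O\setminus G_i$. Then*

$$
\sum_{o\in O}w(o)\le p\sum_{i=1}^{\ell}\delta_i^+ .
$$

*Proof.* Fix $t>0$ and put $O_t=\{o\in O:w(o)>t\}$. Let $k\in\{0,\dots,\ell\}$ be largest such that $\delta_1,\dots,\delta_k$ all exceed $t$. If some $o\in O_t\setminus G_k$ had $G_k+o\in\mathcal I$, the algorithm would take another step, with gain $\delta_{k+1}\ge f_{G_k}(o)>t$. This contradicts the choice of $k$, so $G_k$ is a base of $G_k\cup O_t$. The independent set $O_t$ extends to a base of the same set, and hence

$$
|O_t|\le pk\le p\,|\{i:\delta_i>t\}|.
$$

Integrating over $t>0$ gives $\sum_{o\in O}w(o)^+\le p\sum_i\delta_i^+$. ∎

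### 4.2 Local Search Applied to Non-monotone Objectives

Given a set $G$, the local search of [14] adds and deletes elements until it reaches some $L\subseteq G$. It then returns the better of $L$ and $G\setminus L$. We need only this last step, so $L$ may be any subset of $G$. The reason is that the hypotheses allow very few non-monotone functions.

**Lemma 2.** *Suppose that $f$ satisfies (1) and (2) with $\beta,\check\gamma\in(0,1]$. Then $f$ is monotone or modular.*

*Proof.* Suppose that $f_A(u)<0$ for some $A$ and $u\notin A$. Taking $B=A$ in (1) and $B=\{u\}$ in (2) gives

$$
(1-\beta)f_A(u)\ge0\qquad\text{and}\qquad(1-\check\gamma)f_A(u)\ge0 .
$$

Hence $\beta=\check\gamma=1$. For every $X=\{x_1,\dots,x_m\}$, inequalities (2) and (1) now give

$$
\sum_j f_\emptyset(x_j)\le f(X)-f(\emptyset)=\sum_j f_{\{x_1,\dots,x_{j-1}\}}(x_j)\le\sum_j f_\emptyset(x_j).
$$

Thus $f$ is modular. ∎

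### 4.3 The Core Algorithm

The algorithm of [14] runs for $r\ge1$ rounds.

> **Algorithm 2.** Repeat-Greedy$(\mathcal V,f,\mathcal I,r)$
>
> 1. Set $\mathcal V_1\leftarrow\mathcal V$.
> 2. For $i=1,\dots,r$:
>    - let $S_i$ be the output of Algorithm 1 on $\mathcal V_i$;
>    - run local search on $S_i$ to obtain $L_i\subseteq S_i$, and let $S_i'$ be the better of $L_i$ and $S_i\setminus L_i$;
>    - set $\mathcal V_{i+1}\leftarrow\mathcal V_i\setminus S_i$.
> 3. Return a set $S$ of largest value among $S_1,S_1',\dots,S_r,S_r'$.

Every candidate is contained in a greedy solution, so $S\in\mathcal I$.

**Theorem 1.** *Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ satisfy (1) and (2) with $\beta,\check\gamma\in(0,1]$, and let $(\mathcal V,\mathcal I)$ be a $p$-independence system. For every $r\ge1$ and every choice of the subsets $L_i$, the output of Algorithm 2 satisfies*

$$
f(OPT)\le\Bigl(1+\frac p\beta\Bigr)f(S).
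$$

*Proof.* Put $G=S_1$ and $L=L_1$. Each of $f(G)$, $f(L)$ and $f(G\setminus L)$ is at most $f(S)$. By Lemma 2, there are two cases.

*Case 1: $f$ is monotone.* Write $O=OPT\setminus G=\{o_1,\dots,o_m\}$ and set

$$
w(o_j)=\beta\, f_{G\cup\{o_1,\dots,o_{j-1}\}}(o_j).
$$

By (1), these weights satisfy the hypothesis of Lemma 1. All the $\delta_i$ are non-negative, so both sums in that lemma telescope:

$$
\beta\,[f(G\cup OPT)-f(G)]\le p\,[f(G)-f(\emptyset)]\le p\,f(G).
$$

Therefore $f(OPT)\le f(G\cup OPT)\le(1+p/\beta)f(S)$.

*Case 2: $f$ is modular.* Lemma 1 applies with $O=OPT$ and $w(o)=f_\emptyset(o)$. Let $N=\{u\in G:f_\emptyset(u)<0\}$. Then $\sum_i\delta_i^+=f(G)-f(N)\le f(G)$, because $f$ is non-negative. Modularity also gives $f(\emptyset)+f(G)=f(L)+f(G\setminus L)$. Therefore

$$
f(OPT)\le f(\emptyset)+p\,f(G)=f(L)+f(G\setminus L)+(p-1)f(G)\le(p+1)f(S).
$$

Since $\beta\le1$, this completes the proof. ∎

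We now recover the bound of [14]. For $\epsilon>0$, define

$$
\Delta=\beta+\sqrt{\beta^2+\beta\Bigl(\frac{2c^3}{3+c^2\epsilon}+1\Bigr)+\frac{p}{\gamma^2\check\gamma}\cdot\frac{2c^3}{3+c^2\epsilon}},
\qquad
R=\frac{p}{\gamma^2\check\gamma c\beta}+\frac{3\Delta}{2c^4}+\frac1c+\frac{\epsilon\Delta}{2c^4}.
$$

**Corollary 1 (Theorem 3 of [14], strengthened).** *Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ have parameters $c,\gamma,\check\gamma\in(0,1]$ and $\check\alpha=1-\beta\in[0,1)$. Let $S$ be the output of Algorithm 2 on a $p$-independence system, with $r=\lceil\Delta\rceil$. Then*

$$
f(OPT)\le R\,f(S).
$$

*In particular, whenever $\beta(\Delta+1)<1$,*

$$
f(OPT)\le R\,[1-\beta(\Delta+1)]^{-1}f(S).\tag{3}
$$

*Proof.* We have $r\ge1$. The first term of $R$ is at least $p/\beta$, the third is at least $1$, and the others are positive. Thus $R\ge1+p/\beta$, and Theorem 1 applies. If $\beta(\Delta+1)<1$, the additional factor in (3) exceeds $1$. ∎

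**Remark 1 (the printed factor).** Inequality (3) is printed in [14] without the condition $\beta(\Delta+1)<1$. When this condition fails, the factor is negative or undefined, so it cannot give an approximation ratio. This already happens for $f(X)=|X|$, where $\beta=1$. Inequality (2) of [14] suggests that the intended factor is $[1-\beta/(\Delta+1)]^{-1}$ or $[1-\beta/r]^{-1}$. Both exceed $1$ because $\Delta>\beta$. Hence Corollary 1 proves either corrected statement for all the parameter values.

**Remark 2 (scope).** The instances $B=A$ of (1) and $|B|=1$ of (2) belong to Definitions 5 and 3 of [14], respectively. The first is also used there, at the last link of the chain in the proof of Lemma 2. Our dichotomy therefore describes the original class of objectives and adds no assumption. That class does not contain all non-monotone submodular functions. For example, no scalar $\check\gamma$ satisfies (2) for the cut function of a single edge. Such functions lie outside both Theorem 3 of [14] and our Theorem 1, and are covered by [4, 5].

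## 5 Conclusion

A non-negative function with positive supermodularity ratio and inverse generalized curvature $\check\alpha<1$ is monotone or modular. For these functions, one round of Repeat-Greedy has ratio $1+p/(1-\check\alpha)$ on a $p$-independence system, which proves and improves the guarantee of [14]. Taking $r=1$ and $L_1=\emptyset$ shows that the better of the greedy solution and the empty set already attains this ratio, without any knowledge of the parameters. A guarantee for objectives that are neither monotone nor submodular requires different definitions, such as those of [13].
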